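# THE LEAST MOMENT FOR CONSISTENCY OF THE WAVELET ESTIMATOR UNDER NEGATIVELY SUPERADDITIVE DEPENDENT ERRORS WHEN THE DESIGN CAN BE CHOSEN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Jiang showed that a moment of order $5/2$ makes the wavelet regression estimator with $2^m=O(n^{1/3})$ completely consistent under negatively superadditive dependent errors, on every design of mesh $O(1/n)$. We determine how far the choice of design can lower this order. Let $2^m\asymp n^{1/3}$, and let consistency be required on a nonempty set $S\subset(0,1)$ of packing dimension $d$. The critical order is then $(6-d)/(3-d)$, and no linear smoother with the same order of bias does better on any design. If $S$ is an $F_\sigma$ set and almost sure convergence is required at all its points simultaneously, the critical order for the wavelet estimator on designs of mesh $O(1/n)$ is $6/(3-d)$. For compactly supported scaling functions, and for sets such as intervals, countable sets and the Cantor set, we also characterize the individual error laws for which some design of a prescribed mesh succeeds. Some of these laws have infinite variance.

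*Mathematics subject classification* (2020): 62G08, 60F15, 62K05, 28A80.

*Keywords and phrases*: Negatively superadditive dependent random variables, wavelet estimator, complete consistency, design, packing dimension.

## 1. Introduction

Let a function $g$ on $[0,1]$ be observed through

$$Y_{ni}=g(t_{ni})+\varepsilon_{ni},\qquad 1\le i\le n,\quad n\ge1. \tag{1.1}$$

The nonrandom array $0\le t_{n1}\le\dots\le t_{nn}\le1$ is the *design*. The midpoints of consecutive design points divide $[0,1]$ into intervals $A_{n1},\dots,A_{nn}$ with $t_{ni}\in A_{ni}$, and $\max_i|A_{ni}|$ is the *mesh*. Given a scaling function $\phi$ and an integer level $m=m(n)$, put

$$E_m(t,u)=2^m\sum_{k\in\mathbb Z}\phi(2^mt-k)\phi(2^mu-k).$$

The wavelet estimator of Antoniadis et al. (1994) is

$$g_n(t)=\sum_{i=1}^nw_{ni}(t)Y_{ni},\qquad w_{ni}(t)=\int_{A_{ni}}E_m(t,u)\,du. \tag{1.2}$$

Two definitions describe the errors.

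**DEFINITION 1.1** (Hu 2000). A vector $(X_1,\dots,X_n)$ is *negatively superadditive dependent* (NSD) if $\mathrm Ef(X_1,\dots,X_n)\le \mathrm Ef(X_1^*,\dots,X_n^*)$ for every superadditive $f$ for which both sides exist. Here the $X_i^*$ are independent and $X_i^*$ has the law of $X_i$. Superadditivity means $f(\mathbf x\vee \mathbf y)+f(\mathbf x\wedge \mathbf y)\ge f(\mathbf x)+f(\mathbf y)$.

**DEFINITION 1.2.** The class $\mathcal E(X)$ consists of the zero mean arrays with NSD rows that satisfy $\mathrm P(|\varepsilon_{ni}|>x)\le C\,\mathrm P(|X|>x)$ for some $C$ and all $n,i$ and $x\ge0$. The union of these classes over all $X$ with $\mathrm E|X|^q<\infty$ is denoted by $\mathcal E_q$.

Following Hsu and Robbins (1947), we call $g_n$ *completely consistent on $S$* if $\sum_n\mathrm P(|g_n(t)-g(t)|>\epsilon)<\infty$ for all $t\in S$ and $\epsilon>0$.

Ding and Jiang (2023) obtained complete consistency over $\mathcal E_{5/2}$ when $2^m=O(n^{1/3})$ and the mesh is $O(1/n)$. This lowered the third moment used by Ding (2020). Related sufficient conditions are due to Wang et al. (2014) for general weights and NSD errors, and to Wang et al. (2021) and He and Chen (2021) for wavelet weights and other negatively dependent errors. The exponent goes back to Pruitt (1966), who identified $1+1/p$ as the moment order for independent variables and summation weights of size $O(n^{-p})$. Converse theorems for given weights include those of Erdős (1949) and Lanzinger and Stadtmüller (2003).

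These results do not say whether $5/2$ is needed once the design is at our disposal. The mesh condition bounds the spacings only from above, so a fixed proportion of the observations can be placed at will. Müller (1984) chose designs for kernel estimators so as to reduce the mean squared error. We are not aware of earlier work on choosing them to reduce the moment assumption.

This article treats that problem. Suppose that $2^m\asymp n^{1/3}$ and that the mesh is $O(1/n)$. On a set of packing dimension $d$, the best design lowers the critical order from $5/2$ to $(6-d)/(3-d)$, and we identify the sets on which this order is attained. On a set of positive measure, no such design gives complete consistency for any i.i.d. errors with $\mathrm E|X|^{5/2}=\infty$.

More is possible when $\phi$ has compact support and the design may depend on the error law. There are i.i.d. errors with no moment above $5/3$ for which $g_n$ is completely consistent at all rational points of $(0,1)$. If the mesh is relaxed to $O(n^{-1/2})$, there are i.i.d. errors with no moment above $7/4$ for which it is completely consistent on all of $(0,1)$. By the theorem of Erdős (1949), the ordinary sample means of these errors do not converge completely.

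Section 2 states the assumptions and results, Section 3 collects the lemmas, and Section 4 proves the theorems. Section 5 gives explicit examples.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. We write $a_n\asymp b_n$ if $ca_n\le b_n\le Ca_n$. The cardinality of $Z$ is $\sharp Z$, and $I(\cdot)$ is an indicator.

## 2. Assumptions and main results

The following assumptions are in force in all statements.

(A1) $g$ is Lipschitz on $[0,1]$.

(A2) $\phi$ is a real Lipschitz scaling function with orthonormal integer translates, $\int\phi=1$, and $|\phi(x)|\le C_L(1+|x|)^{-L}$ for every $L$.

(A3) $2^m\asymp n^\alpha$ for some $0<\alpha<1$.

For $\alpha<\kappa\le1$ we also consider the design condition

(D$_\kappa$) $\max_i|A_{ni}|=O(n^{-\kappa})$.

The target set $S$ is always a nonempty subset of $(0,1)$. None of the designs constructed below depends on $g$.

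**REMARK 2.1.** Theorem 2.1 of Ding and Jiang (2023) corresponds to $\alpha=1/3$ and $\kappa=1$. We make (A3) two-sided because lower bounds depend on the level actually used. We omit the endpoints because $\int_0^1E_m(0,u)\,du+\int_0^1E_m(1,u)\,du\to1$, so that (1.2) cannot be consistent at both of them even for $g\equiv1$ without noise.

Several lower bounds hold for a larger class of estimators.

**DEFINITION 2.1.** A *linear smoother* is an estimator $\sum_iw_{ni}(t)Y_{ni}$ with arbitrary nonrandom real weights, on an arbitrary design. It is *$\alpha$-accurate on $S$* if for each $t\in S$ there is $A(t)>0$ such that

$$\Big|\sum_{i=1}^nw_{ni}(t)f(t_{ni})-f(t)\Big|\le A(t)n^{-\alpha} \tag{2.1}$$

for all $n$ and all $f$ with $|f|\le1$ and Lipschitz constant at most 1.

Under (D$_\kappa$), the wavelet estimator is $\alpha$-accurate on $(0,1)$; see Lemma 3.1. Let $N(F,\delta)$ be the least number of closed intervals of length $\delta$ that cover $F$.

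**DEFINITION 2.2.** Let $s\ge0$. The set $S$ is

* *$s$-finite* if it is a countable union of sets $S_j$, each with $N(S_j,\delta)=O(\delta^{-s})$ as $\delta\to0$;
* *$s$-thin* if it is the union of an increasing sequence of sets $S_j$, each with $\liminf_{\delta\to0}\delta^sN(S_j,\delta)=0$;
* *$s$-large* if it is not contained in a countable union of compact sets of zero $s$-dimensional Hausdorff measure.

Every $S$ is 1-finite, and an $s$-finite set is $s'$-thin for $s'>s$. The packing dimension satisfies

$$\dim_PS=\inf\{s\ge0:S\text{ is }s\text{-finite}\}; \tag{2.2}$$

see Tricot (1982) or Mattila (1995, Chapter 5). Thin sets correspond in the same way to the directed lower packing dimension of Zindulka (2013). Sets of positive outer Lebesgue measure are 1-large, and so are nonmeagre sets.

In the first two theorems, one design must serve all errors with a given moment.

**THEOREM 2.1.** *Let $0\le s\le1$ and $q=1+1/(1-\alpha s)$. The following are equivalent.*

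(i) *$S$ is $s$-finite.*

(ii) *Some design satisfying* (D$_1$) *makes $g_n$ completely consistent on $S$ for every array in $\mathcal E_q$.*

(iii) *Some linear smoother that is $\alpha$-accurate on $S$ is completely consistent on $S$ for all i.i.d. symmetric errors with a finite moment of order $q$.*

*With an exponent $q\in(1,2)$, statement* (iii) *is false for every $S$.*

**THEOREM 2.2.** *Let $S$ be a countable union of compact sets, $0\le s\le1$ and $q=2/(1-\alpha s)$. Then $S$ is $s$-finite if and only if some design satisfying* (D$_1$) *has the following property: for every array in $\mathcal E_q$, almost surely, $g_n(t)\to g(t)$ for all $t\in S$.*

In the next two theorems, the design may depend on the error law. The variable $X$ is nondegenerate with mean zero.

**THEOREM 2.3.** *Let $0\le s\le1$ and $\alpha<\kappa\le1$. Consider the condition*

$$\sum_{n=1}^\infty\ \inf\big\{x\,\mathrm P(|X|>x):\ n^{\kappa-\alpha}\le x\le n^{1-\alpha s}\big\}<\infty. \tag{2.3}$$

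(i) *If $S$ is $s$-large and some design satisfying* (D$_\kappa$) *makes $g_n$ completely consistent on $S$ for i.i.d. copies of $X$, then* (2.3) *holds.*

(ii) *If $S$ is $s$-finite, $\phi$ has compact support and* (2.3) *holds, then some design satisfying* (D$_\kappa$) *makes $g_n$ completely consistent on $S$ for every array in $\mathcal E(X)$.*

For compactly supported $\phi$, condition (2.3) is therefore necessary and sufficient on countable sets ($s=0$), on sets of positive measure ($s=1$), and on the middle-third Cantor set without the points 0 and 1 ($s=\log2/\log3$). On an arbitrary set we can still locate the heaviest admissible power tail.

**THEOREM 2.4.** *Let $0\le s<1/\alpha$, $\alpha<\kappa\le1$ and $q=(1+\kappa-\alpha)/(1-\alpha s)$.*

(i) *If $S$ is not $s$-thin and some design satisfying* (D$_\kappa$) *makes $g_n$ completely consistent on $S$ for i.i.d. copies of $X$, then $\mathrm P(|X|>x)=O(x^{-q})$.*

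(ii) *If $S$ is $s$-thin and $\phi$ has compact support, there are a symmetric integrable $X$ with $\limsup_{x\to\infty}x^q\mathrm P(|X|>x)=\infty$ and a design satisfying* (D$_\kappa$) *such that $g_n$ is completely consistent on $S$ for every array in $\mathcal E(X)$.*

**COROLLARY 2.1.** *Let $\alpha=1/3$ and $d=\dim_PS$.*

(a) *The infimum of the orders $q$ for which statement* (ii) *of Theorem 2.1 holds is $(6-d)/(3-d)$. If $S$ is a countable union of compact sets, the corresponding infimum for the property in Theorem 2.2 is $6/(3-d)$.*

(b) *Let $S$ be 1-large and let the errors be i.i.d. copies of $X$. On every design satisfying* (D$_1$), *$g_n$ is completely consistent on $S$ if and only if $\mathrm E|X|^{5/2}<\infty$.*

(c) *If a linear smoother that is $1/3$-accurate on $(0,1)$ is completely consistent there for i.i.d. copies of $X$, then $\mathrm E|X|^{3/2}<\infty$. The exponent $3/2$ cannot be increased, even for the estimators* (1.2) *with a given compactly supported $\phi$ and no restriction on the mesh.*

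**REMARK 2.2.** Ding and Jiang (2023) require each row to have the law of an initial segment of one sequence. Our positive results do not need this, and the i.i.d. arrays in our lower bounds satisfy it. When the rows are independent, almost sure and complete convergence coincide by the Borel–Cantelli lemmas. Hence the lower bounds also apply to strong consistency in their model.

## 3. Some lemmas

Write

$$\theta=1-\alpha s,\qquad G(x)=\mathrm P(|X|>x),\qquad \xi_n(t)=\sum_{i=1}^nw_{ni}(t)\varepsilon_{ni}.$$

Unless stated otherwise, $b=\kappa-\alpha$. The first four lemmas are versions of standard facts. We prove them in the forms that we use.

**LEMMA 3.1.** *Under* (D$_\kappa$), *the weights in* (1.2) *satisfy, uniformly in $t,t'$,*

$$\sum_i|w_{ni}(t)|\le C,\qquad\max_i|w_{ni}(t)|\le Cn^{-b},\qquad\sum_i|w_{ni}(t)-w_{ni}(t')|\le Cn^{2\alpha}|t-t'|.$$

*Moreover,* (2.1) *holds with $A(t)=C/\min(t,1-t)$.*

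*Proof.* Assumption (A2) gives the familiar properties

$$|E_m(t,u)|\le C_L2^m(1+2^m|t-u|)^{-L},\qquad\int_{\mathbb R}E_m(t,u)\,du=1, \tag{3.1}$$

and $|E_m(t,u)-E_m(t',u)|\le C4^m|t-t'|$; compare Antoniadis et al. (1994). The three bounds follow by integration. The left side of (2.1) is at most

$$\int_0^1|E_m(t,u)|\big(|u-t|+Cn^{-\kappa}\big)\,du+\int_{\mathbb R\setminus[0,1]}|E_m(t,u)|\,du,$$

and (3.1) gives the last assertion. □

In particular, $\mathrm Eg_n(t)\to g(t)$ on $(0,1)$, so only $\xi_n(t)$ needs attention. The next lemma is of the type of Fuk and Nagaev (1971).

**LEMMA 3.2.** *Let the errors belong to $\mathcal E(X)$, where $\mathrm E|X|^r<\infty$ for some $r>1$. Given $b,K,H,\epsilon>0$, there are $\eta>0$ and $C$ such that*

$$\mathrm P\Big(\Big|\sum_ia_{ni}\varepsilon_{ni}\Big|>\epsilon,\ \max_i|a_{ni}\varepsilon_{ni}|\le\eta\Big)\le Cn^{-H} \tag{3.2}$$

*whenever $\sum_i|a_{ni}|\le K$ and $\max_i|a_{ni}|\le Kn^{-b}$. For such weights, $\sum_ia_{ni}\varepsilon_{ni}\to0$ completely provided that*

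$$\sum_{n,i}\mathrm P(|a_{ni}X|>\eta)<\infty\quad\text{for every }\eta>0. \tag{3.3}$$

*Proof.* We may take $r\le2$. By treating positive and negative parts separately, we may also take $a_{ni}\ge0$. With $\gamma=b(r-1)$ we have $\sum_i\mathrm E|a_{ni}\varepsilon_{ni}|^r\le Cn^{-\gamma}$. Put $Z_i=\max\{-\eta,\min(a_{ni}\varepsilon_{ni},\eta)\}$. Since the errors have mean zero,

$$\sum_i|\mathrm EZ_i|\le C\eta^{1-r}n^{-\gamma},\qquad\sum_i\mathrm EZ_i^2\le C\eta^{2-r}n^{-\gamma}.$$

Nondecreasing functions of the individual coordinates preserve NSD (Hu 2000), and $\exp(\lambda\sum x_i)$ is superadditive for every real $\lambda$. Using $e^y\le1+y+y^2e^{|y|}$, we get

$$\mathrm Ee^{\lambda\sum Z_i}\le\prod_i\mathrm Ee^{\lambda Z_i}\le\exp\Big(|\lambda|\sum_i|\mathrm EZ_i|+\lambda^2e^{|\lambda|\eta}\sum_i\mathrm EZ_i^2\Big).$$

For $\lambda=\pm\gamma\log n/(2\eta)$ the right side is bounded in $n$. Hence $\mathrm P(|\sum Z_i|>\epsilon)\le Cn^{-\gamma\epsilon/(2\eta)}$, which gives (3.2) for small $\eta$. The last assertion follows from (3.2) with $H=2$ and a union bound. □

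For independent symmetric vectors $V_i$ in a finite-dimensional normed space, Lévy's inequality (Ledoux and Talagrand 1991, Proposition 2.3) and independence give

$$1-\exp\Big(-\sum_i\mathrm P(\|V_i\|>\eta)\Big)\le\mathrm P\big(\max_i\|V_i\|>\eta\big)\le2\,\mathrm P\Big(\Big\|\sum_iV_i\Big\|>\eta\Big). \tag{3.4}$$

**LEMMA 3.3.** *Let each row consist of i.i.d. copies of a nondegenerate $X$. If $\sum_ia_{ni}\varepsilon_{ni}-c_n\to0$ completely for some constants $c_n$, then $\max_i|a_{ni}|\to0$ and $\sum_{n,i}\mathrm P(|a_{ni}X|>1)<\infty$.*

*Proof.* Let $X'$ be an independent copy of $X$. The symmetrized sums converge completely to zero. By (3.4),

$$\sum_{n,i}\mathrm P(|a_{ni}(X-X')|>\eta)<\infty\quad\text{for every }\eta>0.$$

As $X$ is nondegenerate, this forces $\max_i|a_{ni}|\to0$. For large $n$, the weak symmetrization inequality then gives $\mathrm P(|a_{ni}X|>1)\le2\mathrm P(|a_{ni}(X-X')|>1/2)$. □

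The idea of counting the weights above a level comes from Jamison et al. (1965).

**LEMMA 3.4.** *Let $q>1$ and $a_{ni}\ge0$. At least one of the following holds.*

(i) *There is $K$ such that, for every $k$, any $k$ entries of the array have sum at most $Kk^{1-1/q}$.*

(ii) *There is a symmetric $X$ with $\mathrm E|X|^q=1$ and $\sum_{n,i}\mathrm P(a_{ni}|X|>1)=\infty$.*

*Proof.* Put $Q(x)=\sharp\{(n,i):a_{ni}>1/x\}$. If $Q(x)\le Cx^q$ for all $x\ge1$, the $k$th largest entry is $O(k^{-1/q})$, and (i) follows.

Otherwise choose $x_k\ge1$ with $Q(x_k)\ge2^kx_k^q$ for $k\ge1$. Let $X$ be symmetric, and let $|X|$ have the law $\sum_k2^{-k}x_k^{-q}\delta_{x_k}$ with the remaining mass at 0. Then $\mathrm E|X|^q=1$, and the series in (ii) equals $\sum_k2^{-k}x_k^{-q}Q(x_k)=\infty$. □

We now connect the weights with the design. For an integer $K\ge1$, put

$$M_{n,K}(t)=\sharp\{i:|t_{ni}-t|\le Kn^{-\alpha}\}.$$

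**LEMMA 3.5.** *If* (2.1) *holds at $t$ and $K\ge\max\{2A(t),(2A(t))^{1/\alpha}\}$, then*

$$\sum_{i:\,|t_{ni}-t|\le Kn^{-\alpha}}|w_{ni}(t)|\ge\frac12\qquad\text{for all }n\ge K. \tag{3.5}$$

*Proof.* Apply (2.1) to $f(u)=(\rho-|u-t|)^+$ with $\rho=2A(t)n^{-\alpha}\le1$. This gives $\sum_iw_{ni}(t)f(t_{ni})\ge\rho/2$. Now use $0\le f\le\rho$ and the support of $f$. □

We shall repeatedly use the following observation. Given $F\subset[0,1]$ and an integer $T\ge K$, let $Z_T$ be a maximal subset of $F$ whose points are more than $2KT^{-\alpha}$ apart. For $n\ge T$, the index sets in (3.5) belonging to different points of $Z_T$ are disjoint. Hence

$$N(F,4KT^{-\alpha})\le\sharp Z_T,\qquad\sum_{z\in Z_T}M_{n,K}(z)\le n\quad(n\ge T). \tag{3.6}$$

For $u,v>0$ define

$$\Lambda(u,v)=\inf_{0<x\le v}\max(u,x)\,G(x),\qquad\Lambda(u,0)=\infty.$$

This function is nondecreasing in $u$ and nonincreasing in $v$, and

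$$\Lambda(u,v)\ge uG(v),\qquad\Lambda(\lambda u,v)\le\lambda\Lambda(u,v)\quad(\lambda\ge1). \tag{3.7}$$

If $u\le v$, then $\Lambda(u,v)=\inf_{u\le x\le v}xG(x)$. Thus (2.3) is the case $c=1$ of

$$\sum_n\Lambda(n^b,cn^\theta)<\infty. \tag{3.8}$$

For any $b\ge0$ and $\theta>0$, the validity of (3.8) does not depend on $c>0$. Indeed, given $c'>0$, choose an integer $D\ge1$ with $c'D^\theta\ge c$. Then

$$\Lambda(n^b,c'n^\theta)\le(2D)^b\Lambda(k^b,ck^\theta)\qquad\text{for }Dk\le n<D(k+1),\ k\ge1.$$

By (3.7), condition (3.8) implies $\mathrm E|X|^{(1+b)/\theta}<\infty$.

**LEMMA 3.6.** *Let $b\ge0$. Suppose that a linear smoother is $\alpha$-accurate and completely consistent on $S$ for i.i.d. copies of a nondegenerate $X$. If $b>0$, suppose also that $\max_i|w_{ni}(t)|=O(n^{-b})$ for each $t\in S$. Then the sets*

$$B_K=\Big\{t\in[0,1]:\sum_{n\ge K}\Lambda\big(n^b,4M_{n,K}(t)\big)\le K\Big\}$$

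*are compact, increase with $K$, and cover $S$.*

*Proof.* The integer-valued function $M_{n,K}$ is upper semicontinuous in $t$ and nondecreasing in $K$. The series is therefore lower semicontinuous in $t$ and nonincreasing in $K$. This proves the first two assertions.

Fix $t\in S$. Choose $K$ such that (3.5) holds and $\max_i|w_{ni}(t)|\le Kn^{-b}$ for $n\ge K$. When $b=0$, this is possible by Lemma 3.3.

Let $n\ge K$ and $M=M_{n,K}(t)$. The terms of (3.5) that are smaller than $1/(4M)$ have sum at most $1/4$, so the other terms have sum at least $1/4$. For each of those other terms, $x=1/|w_{ni}(t)|$ satisfies $n^b/K\le x\le4M$. Consequently

$$\mathrm P(|w_{ni}(t)X|>1)=|w_{ni}(t)|\,xG(x)\ge K^{-1}|w_{ni}(t)|\,\Lambda(n^b,4M).$$

Summing over them gives

$$\Lambda\big(n^b,4M_{n,K}(t)\big)\le4K\sum_i\mathrm P(|w_{ni}(t)X|>1).$$

The right side is summable in $n$ by Lemma 3.3. Hence $t\in B_{K'}$ for all large $K'$. □

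The last two lemmas construct the designs. A *gap* is an interval between consecutive design points. If a row of the design contains 0 and 1, each $A_{ni}$ lies in the union of the at most two gaps adjacent to $t_{ni}$.

**LEMMA 3.7.** *Let $0\le s\le1$, and let $S_1,S_2,\dots\subset(0,1)$ be nonempty sets with $N(S_j,\delta)=O(\delta^{-s})$. There is a design satisfying* (D$_1$) *such that*

$$\sup_{t\in S_j}\max_i|w_{ni}(t)|\le C_jn^{-\theta}\qquad\text{for all }j,n. \tag{3.9}$$

*Proof.* Choose a set $P_{jn}$ of at most $C_jn^{\alpha s}$ points such that every point of $S_j$ is within $n^{-\alpha}$ of it. Put

$$\rho_n(u)=1+\sum_{j\ge1}\frac{2^{-j}}{\sharp P_{jn}}\sum_{z\in P_{jn}}\frac{n^\alpha}{(1+n^\alpha|u-z|)^2}.$$

Then $\int_0^1\rho_n\le3$. For $n\ge2$, choose $0=t_{n1}<\dots<t_{nn}=1$ so that $\rho_n$ has the same integral over each gap. Thus $\int_{A_{ni}}\rho_n\le6/(n-1)$. Since $\rho_n\ge1$, condition (D$_1$) holds.

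Let $t\in S_j$, and take $z\in P_{jn}$ with $|t-z|\le n^{-\alpha}$. By (3.1),

$$|E_m(t,u)|\le\frac{Cn^\alpha}{(1+n^\alpha|u-z|)^2}\le C2^j\,\sharp P_{jn}\,\rho_n(u).$$

Integration over $A_{ni}$ gives (3.9), with a new $C_j$. □

**LEMMA 3.8.** *Let $\phi$ have compact support, and let nonempty sets $S_j$ increase to $S$. Put $N_j(n)=N(S_j,n^{-\alpha})$, and suppose that*

$$\sum_n\Lambda\big(n^b,cn/N_j(n)\big)<\infty\qquad\text{for all }j\ge1\text{ and }c>0. \tag{3.10}$$

*Then $\mathrm E|X|^{1+b}<\infty$, and some design satisfying* (D$_\kappa$) *makes $g_n$ completely consistent on $S$ for every array in $\mathcal E(X)$.*

*Proof.* Since $N_j(n)\ge1$, (3.7) and (3.10) give $\sum n^bG(n)<\infty$. This is the moment assertion.

Choose $n_1<n_2<\cdots$ with

$$\sum_{n\ge n_j}\Lambda\big(n^b,j^{-2}n/N_j(n)\big)\le2^{-j}.$$

For $n_j\le n<n_{j+1}$ write $j=j(n)$. Choose $0<x_n\le j^{-2}n/N_j(n)$ that attains the corresponding infimum to within $2^{-n}$. As $j(n)\le n$,

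$$\sum_{n\ge n_1}j(n)\max(n^b,x_n)\,G(x_n)<\infty. \tag{3.11}$$

Fix $R$ such that $E_m(t,u)=0$ for $|t-u|\ge Rn^{-\alpha}$, and put $\ell_n=n^{-\alpha}/(1+jx_n)$. The $n$th row of the design contains two groups of points:

1. $\lfloor n^\kappa/2\rfloor$ equally spaced points, including 0 and 1;
2. all points of $\ell_n\mathbb Z\cap[0,1]$ within $(R+1)n^{-\alpha}$ of $S_j$.

The second group has at most

$$CN_j(n)(1+jx_n)\le C(n^\alpha+n/j)=o(n)$$

points. For large $n$ we can therefore complete the row to exactly $n$ points by adding points of $(1-1/n,1)$. The finitely many remaining rows are arbitrary. The first group ensures (D$_\kappa$).

Fix $t\in S$. For large $n$ we have $t\in S_{j(n)}$, and the closed interval of radius $(R+1)n^{-\alpha}$ about $t$ lies in $(0,1-1/n)$. Every gap on which $E_m(t,\cdot)$ is not identically zero lies in that interval and has length at most $\ell_n$. Hence at most $C(n^b+jx_n)$ of the weights $w_{ni}(t)$ are nonzero, and each has modulus at most $C/(1+jx_n)$.

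Since $j(n)\to\infty$, it follows that for every $\eta>0$ and all large $n$,

$$\sum_i\mathrm P(|w_{ni}(t)X|>\eta)\le C(n^b+jx_n)\,G(x_n).$$

This is summable by (3.11). Lemmas 3.1 and 3.2 complete the proof. □

## 4. Proofs of the main results

*Proof of Theorem 2.1.* Assume (i), and take the design of Lemma 3.7. For $t\in S_j$ and $\eta>0$, Markov's inequality, Lemma 3.1 and (3.9) give

$$\sum_{n,i}\mathrm P(|w_{ni}(t)X|>\eta)\le\frac C\eta\sum_n\mathrm E|X|I\big(|X|>\eta n^\theta/C_j\big)\le C\,\mathrm E|X|^{1+1/\theta}.$$

Thus (ii) follows from Lemma 3.2. By Lemma 3.1, (ii) implies (iii).

Assume (iii). For an integer $K$, let $F_K$ be the set of $t\in S$ at which (3.5) holds and at which, for every $k$, any $k$ entries of the array $|w_{ni}(t)|$ have sum at most $Kk^{1-1/q}$. By Lemmas 3.3–3.5, $S=\bigcup_KF_K$.

Let $t\in F_K$ and $T\ge K$. Sum (3.5) over $T<n\le2T$. Since $1-1/q=1/(1+\theta)$,

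$$\frac T2\le K\Big(\sum_{T<n\le2T}M_{n,K}(t)\Big)^{1/(1+\theta)}.$$

Apply this at each point of the set $Z_T\subset F_K$ from (3.6). We obtain

$$\sharp Z_T\,\Big(\frac T{2K}\Big)^{1+\theta}\le\sum_{T<n\le2T}\ \sum_{z\in Z_T}M_{n,K}(z)\le2T^2. \tag{4.1}$$

Hence $N(F_K,4KT^{-\alpha})\le CT^{1-\theta}=CT^{\alpha s}$ for all $T\ge K$. This gives $N(F_K,\delta)=O(\delta^{-s})$, which proves (i).

If $1<q<2$, the same argument yields (4.1) with $\theta=1/(q-1)>1$. Letting $T\to\infty$ shows that every $F_K$ is empty, a contradiction. □

**REMARK 4.1.** If $S$ is not $s$-finite, a single law defeats all designs and all $\alpha$-accurate smoothers. Let $X$ be symmetric with $G(x)=\min(1,x^{-q})$, where $q=1+1/\theta$. It has all moments of order less than $q$. Complete consistency on $S$ would give $\sum_{n,i}|w_{ni}(t)|^q<\infty$ for $t\in S$, by Lemma 3.3. By Hölder's inequality the sets $F_K$ would then cover $S$, so $S$ would be $s$-finite.

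*Proof of Theorem 2.2.* Let $S$ be $s$-finite, and use the design of Lemma 3.7. Fix $j$ and $\epsilon>0$, and take $\eta$ from Lemma 3.2 with $H=5$. Put

$$\Omega_n=\Big\{\max_i|\varepsilon_{ni}|\le\eta n^\theta/C_j\Big\}.$$

Since $\mathrm E|X|^{2/\theta}<\infty$, we have $\sum_n\mathrm P(\Omega_n^c)\le C\sum_nnG(\eta n^\theta/C_j)<\infty$.

Choose at most $n^3$ points of $S_j$ such that every point of $S_j$ is within $n^{-3}$ of one of them. On $\Omega_n$, (3.9) gives $\max_i|w_{ni}(t)\varepsilon_{ni}|\le\eta$ for all $t\in S_j$. On the same event, Lemma 3.1 gives

$$|\xi_n(t)-\xi_n(t')|\le Cn^{2\alpha+\theta-3}\to0\qquad\text{for }|t-t'|\le n^{-3}.$$

Applying (3.2) at the chosen points, we find that for large $n$,

$$\mathrm P\Big(\sup_{t\in S_j}|\xi_n(t)|>2\epsilon\Big)\le\mathrm P(\Omega_n^c)+Cn^{-2}.$$

The Borel–Cantelli lemma and a countable union over $j$ prove the stated property.

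For the converse we use a category argument of the kind used by Khoshnevisan et al. (2000). Suppose that $S$ is not $s$-finite, and fix any design satisfying (D$_1$). Some compact $F_0\subset S$ is not $s$-finite. Delete from $F_0$ every open interval $J$ with rational endpoints for which $F_0\cap J$ is $s$-finite. The deleted part is $s$-finite, so the remaining compact set $F$ is nonempty. Let $J_1,J_2,\dots$ be the open intervals with rational endpoints that meet $F$. None of the sets $F\cap J_l$ is $s$-finite, since otherwise $J_l$ would have been deleted.

By Lemmas 3.1 and 3.5, (3.5) holds on $F$ with a single $K$. Put

$$W^{(l)}_{ni}=\sup_{t\in F\cap J_l}|w_{ni}(t)|,$$

and take $Z_T\subset F\cap J_l$ as in (3.6). The index sets of its points are disjoint, so $\sum_iW^{(l)}_{ni}\ge\sharp Z_T/2$ for $n\ge T$. If the array $W^{(l)}$ satisfied Lemma 3.4(i), we would have

$$\frac T2\,\sharp Z_T\le\sum_{T<n\le2T}\sum_iW^{(l)}_{ni}\le C(2T^2)^{1-\theta/2}\le CT^{1+\alpha s}.$$

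This would make $F\cap J_l$ an $s$-finite set. Hence Lemma 3.4(ii) applies for every $l$. Mix the resulting laws with weights $2^{-l}$. This gives one symmetric $X$ with $\mathrm E|X|^q=1$ and

$$\sum_{n,i}\mathrm P\big(W^{(l)}_{ni}|X|>1\big)=\infty\qquad\text{for every }l.$$

Let all the $\varepsilon_{ni}$ be independent copies of $X$. Apply (3.4) to $V_i=\varepsilon_{ni}w_{ni}(\cdot)$ with the supremum norm on $F\cap J_l$. It yields

$$\sum_n\mathrm P\Big(\sup_{F\cap J_l}|\xi_n|>1\Big)=\infty.$$

The rows are independent. Almost surely, therefore, for every $l$ this supremum exceeds 1 infinitely often. On that event, each relatively open set $\bigcup_{n\ge k}\{t\in F:|\xi_n(t)|>1\}$ is dense in $F$. By Baire's theorem these sets have a common point $t$, and there $g_n(t)\not\to g(t)$. □

*Proof of Theorem 2.3.* (i) We use only the hypotheses of Lemma 3.6, which hold by Lemma 3.1. Since $S$ is $s$-large, some $B_K$ has positive $s$-dimensional Hausdorff measure. By Frostman's lemma (Mattila 1995, Theorem 8.8), $B_K$ carries a probability measure $\nu$ with $\nu(J)\le C|J|^s$ for all intervals $J$. For $s=0$, take a point mass. Then

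$$\int M_{n,K}\,d\nu=\sum_{i=1}^n\nu\big([t_{ni}-Kn^{-\alpha},t_{ni}+Kn^{-\alpha}]\big)\le C_0n^\theta.$$

For each $n$, we thus have $M_{n,K}\le2C_0n^\theta$ on a set of $\nu$-measure at least $1/2$. Integrating the inequality that defines $B_K$ gives

$$\frac12\sum_{n\ge K}\Lambda(n^b,8C_0n^\theta)\le K.$$

This is (3.8), which is equivalent to (2.3).

(ii) By taking finite unions, we may assume that the sets $S_j$ of Definition 2.2 are nonempty and increasing. They satisfy $n/N_j(n)\ge c_jn^\theta$. Since (3.8) holds for every $c>0$, so does (3.10). Apply Lemma 3.8. □

*Proof of Theorem 2.4.* (i) By Lemma 3.6, the sets $S\cap B_K$ increase to $S$. As $S$ is not $s$-thin, one of them satisfies $N(S\cap B_K,\delta)\ge c\delta^{-s}$ for all small $\delta$. Take $Z_T\subset S\cap B_K$ as in (3.6), so that $\sharp Z_T\ge cT^{\alpha s}$ for large $T$.

For each $T<n\le2T$, at least half of the points $z\in Z_T$ satisfy $4M_{n,K}(z)\le8n/\sharp Z_T\le CT^\theta$. Average the inequality defining $B_K$ over $Z_T$ and use (3.7). This gives

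$$K\ge\tfrac12\,T^{1+b}\,G(CT^\theta)$$

for all large $T$. Hence $G(x)=O(x^{-(1+b)/\theta})=O(x^{-q})$.

(ii) Let nonempty sets $S_j$ increase to $S$ as in the definition of thinness, and put $N_j(n)=N(S_j,n^{-\alpha})$. Then $\liminf_nn^{-\alpha s}N_j(n)=0$. Also $n/N_j(n)\to\infty$, because $N_j(n)\le n^\alpha+1$. We can therefore choose integers $T_1<T_2<\cdots$ such that, with $y_k=T_k/(kN_k(T_k))$,

$$y_k\ge4^kT_k^\theta,\qquad y_{k+1}>y_k,\qquad T_{k+1}^b\ge y_k.$$

Let $X$ be symmetric with $\mathrm P(|X|=y_k)=\pi_k=2^{-k}T_k^{-1-b}$ and with the remaining mass at 0. Since $q\theta=1+b$ and $q>1$, we have $y_k^q\pi_k\ge2^k$. Thus $\limsup x^qG(x)=\infty$.

It remains to verify (3.10). Fix $j$ and $c$, and let $k\ge\max(j,2/c)$. For $n\ge T_k$, subdividing a cover gives

$$N_j(n)\le N_k(n)\le2(n/T_k)^\alpha N_k(T_k).$$

Hence $cn/N_j(n)\ge cky_k/2\ge y_k$, and we may use $x=y_k$ in the definition of $\Lambda$. As $G(y_k)\le2\pi_{k+1}$,

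$$\sum_{T_k\le n<T_{k+1}}\Lambda\big(n^b,cn/N_j(n)\big)\le T_{k+1}^{1+b}\cdot2\pi_{k+1}=2^{-k}.$$

So (3.10) holds. Lemma 3.8 supplies the design and shows that $X$ is integrable. □

*Proof of Corollary 2.1.* Part (a) follows from Theorems 2.1 and 2.2 and from (2.2). Orders below 2 are excluded in both cases by the last assertion of Theorem 2.1 and Remark 2.2.

For (b), take $s=\kappa=1$. The series (2.3) becomes $\sum n^{2/3}G(n^{2/3})$, which converges exactly when $\mathrm E|X|^{5/2}<\infty$. Theorem 2.3(i) gives necessity. Sufficiency is the result of Ding and Jiang (2023). It also follows from the first display in the proof of Theorem 2.1, because every design satisfying (D$_1$) obeys (3.9) with $\theta=2/3$.

For (c), apply the proof of Theorem 2.3(i) with $b=0$ and $s=1$, as Lemma 3.6 permits. It gives (3.8), and hence $\mathrm E|X|^{3/2}<\infty$. Conversely, $(0,1)$ is $s$-thin for every $s>1$. The exponent in Theorem 2.4(ii) tends to $3/2$ as $s\downarrow1$ and $\kappa\downarrow1/3$. □

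## 5. Numerical examples

A finite simulation cannot decide whether a series of probabilities converges, so we illustrate the theorems by explicit calculation. Let $\alpha=1/3$ and let $\phi$ have compact support.

Suppose that $b/\theta\ge1/4$, and put $q=(1+b)/\theta$. Define a symmetric variable $X_q$ by

$$\mathrm P(|X_q|=y_k)=k^{-2}y_k^{-q},\qquad y_k=2^{4^k},\quad k\ge1,$$

with the remaining mass at 0. It has no finite moment of order greater than $q$. If $y_k\le n^\theta<y_{k+1}$, then

$$\Lambda(n^b,n^\theta)\le\max(n^b,y_k)\,G(y_k)\le2k^{-2}y_{k+1}^{\,b/\theta-q}.$$

There are at most $y_{k+1}^{1/\theta}$ such $n$, so together they contribute at most $2k^{-2}$. Hence $X_q$ satisfies (2.3).

First take $\kappa=1$, the mesh condition of Ding and Jiang (2023). Then $b=2/3$, and the example applies for every $s\in[0,1]$. In the table, the first two numerical columns give the least order for which one design serves all of $\mathcal E_q$, as in Theorems 2.1 and 2.2. The last column gives the highest moment that complete consistency forces on every i.i.d. error law. The law $X_q$ shows that it cannot be raised.

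| Target set | Complete consistency | Simultaneous strong consistency | Moment forced on every law |
|---|---|---|---|
| Rationals in $(0,1)$ | $2$ | $2$ | $5/3$ |
| Cantor set without $0,1$ | $\approx2.266$ | $\approx2.533$ | $\approx2.111$ |
| $(0,1)$ | $5/2$ | $3$ | $5/2$ |
| Any $s$-finite, $s$-large $F_\sigma$ set | $\dfrac{6-s}{3-s}$ | $\dfrac6{3-s}$ | $\dfrac5{3-s}$ |

Finally take $S=(0,1)$ and $\kappa=1/2$, so that $b=1/6$, $\theta=2/3$ and $q=7/4$. By Theorem 2.3(ii), some design of mesh $O(n^{-1/2})$ makes $g_n$ completely consistent on $(0,1)$ for every array in $\mathcal E(X_{7/4})$. By Corollary 2.1(b), no design of mesh $O(1/n)$ does so for i.i.d. copies of $X_{7/4}$. The coarser design gains by keeping few observations near each interior point, which makes a large error there unlikely, until $n$ is large enough to average errors of that size away.
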